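# Broadly distributed delays restore the eigenvalue criterion on networks with weak links and the mean-field response on lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic Kinouchi–Copelli model without assuming that neighboring nodes are independent. Each link has a fixed delay, drawn independently from a range of $D$ time steps. For every finite network with transmission probabilities at most $a$, and $a$ small, we prove that the threshold above which avalanches grow without bound as $D\to\infty$ lies between $\lambda=1$ and $\lambda=1+O(a^4)$. Here $\lambda$ is the largest eigenvalue of the adjacency matrix. The implied constant is absolute and the exponent $4$ is optimal. For uniformly coupled lattices of any dimension, and for regular trees, we show that there is an exact threshold $\lambda_*>1$ for the existence of delays that sustain activity. It does not depend on the refractory period $m$. For $\lambda\le\lambda_*$ and large enough $D$, the response to a stimulus $\eta\le1/m$ equals $\eta/(\lambda_*-\lambda+\sqrt{m\eta})$ up to constant factors. At $\lambda_*$, avalanches have the mean-field size exponent up to sizes that are a power of $D/m$.

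**The spectral theory of excitable networks predicts a transition at $\lambda=1$ and a square-root response at the transition. It is derived for networks with few short loops, and it can fail completely on networks that have many. We show that heterogeneous delays largely remove this restriction. When the delays are spread over a range much longer than the refractory period, two signals from a common source are likely to collide only if they have crossed the same links the same number of times. Such collisions move the threshold by at most a constant times the fourth power of the link strength, whatever the topology. On a lattice they leave the response and avalanche exponents at their mean-field values, even in one dimension.**

## I. Introduction

A network of excitable elements can encode a much wider range of stimuli than one element can. Kinouchi and Copelli [1] found that this range is widest at the onset of self-sustained activity. Larremore, Shew and Restrepo [2] located that onset at $\lambda=1$. Larremore, Shew, Ott and Restrepo [3] added transmission delays and heterogeneous refractory periods, and concluded that neither changes the criterion or the response exponents.

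These analyses treat the inputs to a node as independent. For this reason Ref. [3] excludes reciprocal links, and it leaves hypercubic lattices and trees for future work. Yet many networks of interest, including neural tissue, are locally connected and rich in loops.

We will show that delays, which drop out of the steady-state equations of Ref. [3], can take the place of the independence assumption. We prove two results for the stochastic model itself.

The first concerns all finite networks with weak links. In the limit of widely spread delays, the eigenvalue criterion for avalanches is correct up to an error of order $a^4$, where $a$ is the largest transmission probability. Nothing is assumed about degrees, clustering, reciprocity or localization of the eigenvector.

The second concerns uniformly coupled lattices and regular trees, with links that need not be weak. With widely spread delays, the response law of Ref. [3] holds up to constant factors at and below a shifted critical point.

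Section II recalls earlier work. Section III defines the model and compares it with a percolation process. Section IV states and proves the two theorems, and Sec. V applies the second to the dynamic range. Section VI gives examples, and Sec. VII lists what remains open.

## II. Background

For a homogeneous network with refractory period $m$, the small-stimulus equation of Ref. [3] is $\lambda\eta\approx(1-\lambda)F+(m+\tfrac12)F^2$, where $F$ is the response. For $\lambda\le1$ near the transition, this gives

$$F\asymp\frac{\eta}{1-\lambda+\sqrt{m\eta}}, \tag{1}$$

where $\asymp$ means equality up to constant factors.

Without delays, loops change both the threshold and the exponents. On reciprocal tree-like networks with refractory states, the relevant matrix is the non-backtracking matrix [4]. On low-dimensional lattices, simulations give the exponents of directed percolation [5].

Two earlier observations about delays are closest to our approach. Dahmen, Hinrichsen and Kinzel [6] mapped a single stochastic unit with two delays onto two-dimensional directed percolation. Lücken, Pade, Knauer and Yanchuk [7] showed that the dynamics of a network depends on its delays only through their sums around cycles. The cover defined in Sec. III B combines these two ideas.

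## III. Kinouchi–Copelli model with broadly distributed delays

### A. Description of the model

We use the model of Ref. [3]. The network is a directed graph with finite degrees, no self-links and no repeated links. Reciprocal links are allowed.

- A link $e=(j\to i)$ has a transmission probability $A_e=A_{ij}>0$ and an integer delay $\tau_e\ge0$. Its *lag* is $\ell_e=\tau_e+1$.
- Node $i$ has a refractory period $m_i$, with $1\le m\le m_i\le\bar m$.
- Each pair $(e,t)$ has a coin that is open with probability $A_e$. Each pair $(i,t)$ has a stimulus coin that is open with probability $\eta$. All coins are independent.
- Node $i$ receives an input at time $t$ if its stimulus coin is open, or if, for some $e=(j\to i)$, node $j$ fired at time $t-\ell_e$ and the coin $(e,t)$ is open. We call these the *input coins* of $(i,t)$.
- Node $i$ fires at time $t$ if it receives an input and did not fire during $[t-m_i,t-1]$. A firing is also called a spike.

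The delays have *spread $D$* if the lags are independent and uniform on $\{1,\dots,D\}$. They are drawn once and then kept fixed. Probabilities for such delays include the average over this draw. We will use the fact that a nonzero integer combination of the lags takes any given value with probability at most $1/D$.

The *avalanche size* $S_o$ is the total number of spikes when $\eta=0$ and node $o$ is made to fire at time $0$ in a resting network.

To define the *response*, we start from rest, apply the stimulus from time $1$, and put

$$F_i=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb P(i\text{ fires at }t).$$

All our bounds hold for the lower limit as well.

### B. Model dynamics

A walk has a *flow* $x=(x_e)$, which counts how often each link is used. Its length is $|x|=\sum_e x_e$, and a signal traverses it in time $\langle x,\ell\rangle=\sum_e x_e\ell_e$. The starting node and the flow determine the final node.

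Let $\widetilde G$ be the graph whose vertices are the pairs $(i,x)$, with $i$ a node and $x$ a finitely supported integer vector indexed by links. Each link $e=(j\to i)$ gives edges $(j,x)\to(i,x+1_e)$, which we call $e$-edges. For a connected network, each component of $\widetilde G$ is its maximal abelian cover. The vertex $(i,x)$ *projects* to the space-time point $(i,\langle x,\ell\rangle)$.

Open each $e$-edge independently with probability $A_e$. This oriented percolation process involves neither delays nor refractory periods. We identify a flow from $o$ with the vertex it reaches from $(o,0)$, and use the following notation.

- $\mathcal C_o$ is the set of vertices reached from $(o,0)$ by open paths, and $\mathcal C_o^-$ is the set of vertices that reach $(o,0)$.
- $g(x)=\mathbb P(x\in\mathcal C_o)$ and $Z_n=\sum_{|x|=n}g(x)$.
- $Y_n$ is the number of vertices of $\mathcal C_o$ of length at most $n$.

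**Lemma 1.** *For all delays, $\mathbb P(S_o\ge s)\le\mathbb P(|\mathcal C_o|\ge s)$. For delays of spread $D$ and integers $s\ge1$,*

$$\mathbb P(S_o\ge s)\ge\mathbb P(|\mathcal C_o|\ge s)-\frac{2\bar m+1}{D}\,\mathbb E Y_s^2. \tag{2}$$

*Proof.* We use the lifting argument of Benjamini and Schramm [8]. Build the avalanche in order of time, giving the first spike the label $(o,0)$. A spike labeled $u$ uses the edges leaving $u$ as its outgoing coins. Each new spike is labeled by the head of one of the open edges that caused it.

A label projects to its spike, so the labels are distinct and no edge is used twice. The avalanche therefore has the correct law. All labels lie in $\mathcal C_o$, which proves the first claim.

Suppose that no two vertices counted by $Y_s$ project to the same node at times within $\bar m$ of each other. The last term of Eq. (2) bounds the probability that this fails. Suppose also that $S_o<s$, so that every label has length less than $s$.

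Let $u$ be the head of an open edge leaving a label. Its node receives an input at the projected time, so it fires then or at most $\bar m$ steps earlier. By our supposition, the label of that spike is $u$. Hence every vertex of $\mathcal C_o$ is a label, and $|\mathcal C_o|<s$. ∎

The next lemma bounds the response. For an interval $W$ of times and a vertex $u=(j,x)$, define the *window* $W_u=\{j\}\times(W+\langle x,\ell\rangle)$.

**Lemma 2.** *Fix any delays and an interval $W$ with $|W|\le m+1$. Give arbitrary fixed values to the input coins of a finite set $X$ of space-time points. Then*

$$\mathbb P(i\text{ fires in }W)\le\mathbb E\min\Big\{1,\sum_{u\in\mathcal C_i^-}\big(\eta|W|+|W_u\cap X|\big)\Big\}. \tag{3}$$

*Proof.* Keep only the vertices that have a directed path to $(i,0)$ and whose window contains a positive time. There are finitely many. Give each such $u$ an independent mark, present with probability $\eta$, for each point of $W_u$. Give it a sure mark if $W_u$ meets $X$. Let $\mathcal E$ be the event that an open path leads from a marked vertex to $(i,0)$. The right side of Eq. (3) bounds its probability.

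Now run the actual process in order of time and overwrite marks and edges as follows. At the point $(j,t)$, let $U$ be the set of vertices whose windows contain it. Replace the marks belonging to $(j,t)$ by copies of its stimulus coin. If $j$ fires at $t$, then for each link $e$ out of $j$, replace the states of the $e$-edges leaving $U$ by copies of the coin $(e,t+\ell_e)$. Skip a replacement if the coin is one of those fixed. A window contains at most one spike, so nothing is replaced twice.

We claim that when $j$ fires at $t$, every $u\in U$ is reached from a sure or replaced mark along replaced open edges. This is clear if $(j,t)\in X$ or if its stimulus coin is open. Otherwise the spike was caused through a link $e$ by an earlier spike. The $e$-edge into $u$ then starts at a vertex whose window contains that earlier spike, and the claim follows by induction. In particular, $\mathcal E$ holds at the end if $i$ fires in $W$.

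It remains to check that no replacement increases the conditional probability of $\mathcal E$. Fix all marks and edges except those being replaced. By the claim, the tails of any edges being replaced are already reached. So either $\mathcal E$ holds regardless, or it holds exactly when at least one variable in a certain subset of those being replaced is open. This is no more likely with one fresh common coin than with independent coins. ∎

Put $M_i(\zeta)=\mathbb E\min\{1,\zeta|\mathcal C_i^-|\}$. Taking $X$ empty gives, for every network and all delays,

$$(m+1)F_i\le M_i\big((m+1)\eta\big). \tag{4}$$

## IV. Analysis

Section IV A treats arbitrary finite networks. Section IV B states the result for lattices, and Secs. IV C–E prove it. Section IV F compares the methods with earlier work. We use the Harris and BK inequalities and Russo's formula in their standard forms [9].

### A. The critical point of an arbitrary network

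**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Consider any finite network with link set $E$, largest eigenvalue $\lambda$ and all $A_{ij}\le a<1$, and any refractory periods.*

*(a) If $\lambda\le1$, then for each node $o$, $\mathbb P(S_o\ge s)\to0$ as $s\to\infty$, uniformly over all delays.*

*(b) If $\lambda>1$, there is a node $o$ such that, for delays of spread $D$ and $\alpha=1/(2|E|+1)$,*

$$\liminf_{D\to\infty}\mathbb P(S_o\ge D^{\alpha})\ge1-\frac1\lambda-C_0a^4. \tag{5}$$

*(c) There are networks with arbitrarily small $a$ and $\lambda=1+a^4/20$ for which the conclusion of (a) holds.*

For part (a), $\mathcal C_o$ is dominated by a multitype branching process with mean matrix $A$. Every individual has a positive probability of having no children, so the process dies out when $\lambda\le1$. Lemma 1 then applies.

For part (b), we may assume $a\le1/480$, since otherwise Eq. (5) is trivial for large $C_0$. Percolation on $\widetilde G$ is monotone in the network, so to bound $\mathcal C_o$ from below we may restrict to a strongly connected component with eigenvalue $\lambda$. Let $v>0$ be its left eigenvector. Then

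$$P_e=\frac{A_ev_i}{\lambda v_j},\qquad e=(j\to i),$$

are the transition probabilities of a Markov chain.

Give a walk $\gamma$ the weight $w(\gamma)=\prod_{e\in\gamma}(A_e/\lambda)$. If it runs from $j$ to $i$, its probability is $P(\gamma)=w(\gamma)v_i/v_j$. Let $T(x)$ be the total weight of the walks with a given start and flow $x$. Let $q_n$ be the supremum of $T(x)$ over all starts and all $|x|=n$.

The ratio $v_i/v_j$ can be arbitrarily small, so bounds on probabilities do not directly bound weights. The next lemma removes this difficulty.

**Lemma 3.** *$\sum_{n\ge4}q_n\le C_0a^4$ for an absolute constant $C_0$.*

*Proof.* At each node $j$, list the positive entries of $x$ on outgoing links as $x_{j,1}\ge\dots\ge x_{j,r_j}$. Put

$$\Pi(x)=\prod_j\prod_{r=2}^{r_j}(3x_{j,r})^{1/2}.$$

By Stirling's formula, the binomial probability of $s$ successes and $t$ failures, with $s\ge t\ge1$, is at most $\sqrt{(s+t)/(2\pi st)}\le(3t)^{-1/2}$. A multinomial probability factors into binomial ones. So any multinomial probability of the counts at $j$ is at most $\prod_{r\ge2}(3x_{j,r})^{-1/2}$.

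Given a walk with flow $x$, start at its first node and follow the last exit from each node until the final node is reached. This gives a self-avoiding path $\sigma$, possibly empty. The vector $x-\sigma$ has equal inflow and outflow at every node, so the factors of $v$ cancel:

$$\prod_e(A_e/\lambda)^{x_e-\sigma_e}=\prod_eP_e^{\,x_e-\sigma_e}.$$

The walk is determined by $\sigma$ and by the order of the other exits at each node. Summing over these orders gives a product of multinomial probabilities. Hence

$$T(x)\le\sum_\sigma\frac{a^{|\sigma|}}{\Pi(x-\sigma)}\le\frac1{\Pi(x)}\sum_\sigma(2a)^{|\sigma|}.$$

The second inequality holds because removing one exit changes $\Pi$ by a factor of at most $\sqrt3$.

A walk that chooses uniformly among the links used by $x$, and stops on reaching the final node, follows $\sigma$ with probability $\prod r_j^{-1}$. The product is over the nodes that $\sigma$ leaves, and these probabilities sum to at most one. Since $2ar\le3^{(r-1)/4}$ for all $r\ge1$, we get $\sum_\sigma(2a)^{|\sigma|}\le\Pi(x)^{1/2}$. Therefore

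$$T(x)\le\Pi(x)^{-1/2}. \tag{6}$$

Let $n=|x|$, and call a used link *minor* if its rank at its tail exceeds $80$. One of three cases occurs.

1. Minor links are used at most $\sqrt n$ times in total. There are then at most $80^nn^{\sqrt n}\le240^n$ walks with flow $x$, so $T(x)\le2^{-n}$.
2. Some minor link is used at least $n^{1/4}$ times. Then $\Pi(x)\ge n^{10}$.
3. There are at least $n^{1/4}$ minor links. Then $\Pi(x)\ge3^{n^{1/4}/2}$.

With Eq. (6), this gives $q_n\le Cn^{-5}$ for an absolute $C$. We use this bound for $n>1/(2a)$, and the trivial bound $q_n\le n!\,a^n$ for $4\le n\le1/(2a)$. Each range contributes $O(a^4)$. ∎

*Proof of Theorem 1(b).* We may assume that the right side of Eq. (5) is positive. Choose $o$ to maximize $v_o$. Regarding walks from $o$ as paths in $\widetilde G$, define

$$\Xi_n=\sum_{|\gamma|=n}P(\gamma)\,\frac{\mathbf 1\{\gamma\text{ is open}\}}{\prod_{e\in\gamma}A_e}.$$

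Then $\mathbb E\Xi_n=1$ and $\mathbb E\Xi_n^2=\sum_{\gamma,\gamma'}P(\gamma)P(\gamma')\prod A_e^{-1}$, where the product is over the edges of $\widetilde G$ that the paths share.

Truncate both paths at their last common vertex. The probabilities of the continuations sum to at most one, and the truncated $\gamma'$ satisfies $P(\gamma')\le w(\gamma')$.

Cut $\gamma'$ at every vertex it shares with $\gamma$. A piece of length one is a shared edge and contributes $1/\lambda$. A longer piece has the same flow as the corresponding piece of $\gamma$, but a different first step. Call the two first steps $j\to b$ and $j\to b'$. Both pieces must use both links, so both return to $j$. With only three steps the links would be $j\to b$, $b\to j$ and $j\to b'$, none of which leaves $b'$. So the piece has length at least four.

Summing first over $\gamma'$ with given cut times, then over $\gamma$, and then over the cut times, we find

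$$\mathbb E\Xi_n^2\le\sum_{r\ge0}\Big(\frac1\lambda+\sum_{l\ge4}q_l\Big)^r\le\frac1{1-1/\lambda-C_0a^4}.$$

Since $\mathbb P(\Xi_n>0)\ge1/\mathbb E\Xi_n^2$ for every $n$,

$$\mathbb P(|\mathcal C_o|=\infty)\ge1-\frac1\lambda-C_0a^4. \tag{7}$$

Finally, $Y_s\le(s+1)^{|E|}$ in the full network. The error in Eq. (2) therefore tends to zero for $s=\lceil D^\alpha\rceil$. ∎

*Proof of Theorem 1(c).* Take a star with $N\ge2$ leaves and reciprocal links of weight $a$, so that $\lambda=a\sqrt N$. From the hub, two different leaves can be visited in either order with the same flow. Thus

$$Z_4=\lambda^4-\binom N2a^8\le\lambda^4(1-a^4/4).$$

For large $N$, choose $a$ near $N^{-1/2}$ so that $\lambda=1+a^4/20$. Then $Z_4<1$. Since $Z_{4n}\le Z_4^n$, all clusters have finite mean size, and Lemma 1 applies. ∎

### B. Lattices and trees

We call a network *homogeneous* if it has the following properties.

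- It is an infinite connected graph of degree $k$, and each edge is a reciprocal pair of links of weight $p$.
- There is a nonconstant integer *height* $h$ on the nodes, and a group of automorphisms that acts transitively and preserves height differences.

Examples are $\mathbb Z^d$ for every $d\ge1$, with nearest-neighbor or any symmetric finite-range connections, and all regular trees. On a tree, height is measured toward a fixed end. We write $\lambda=kp$ for the eigenvalue of the constant vector. From now on, $c$ and $C$ are positive constants that depend only on the graph and may change from line to line.

**Theorem 2.** *For each homogeneous network there is $\lambda_*\in(1,k)$, depending only on the graph, such that the following hold whenever $m\le m_i\le2m$.*

*(a) If $\lambda\le\lambda_*$, then $\mathbb P(S_o\ge s)\le Cs^{-1/2}$ for all delays. If $\lambda=\lambda_*$ and the delays have spread $D\ge Cms^{7/2}$, then $\mathbb P(S_o\ge s)\ge cs^{-1/2}$.*

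*(b) If $0<\lambda\le\lambda_*$, $0<\eta\le1/m$ and the delays have spread $D\ge C/(m\eta^2)$, then*

$$\frac{c\,\eta}{\lambda_*-\lambda+\sqrt{m\eta}}\le F_i\le\frac{C\eta}{\lambda_*-\lambda+\sqrt{m\eta}}. \tag{8}$$

*The upper bound holds for all delays.*

*(c) If $\lambda>\lambda_*$, there is a bounded assignment of delays for which $\mathbb P(S_o=\infty)>0$.*

To define $\lambda_*$, note that splitting an open path gives $Z_{n+n'}\le Z_nZ_{n'}$. Thinning the open edges gives

$$Z_n(p)\le Z_n(p')\le(p'/p)^nZ_n(p),\qquad p\le p'. \tag{9}$$

So $\rho(p)=\lim n^{-1}\log Z_n=\inf n^{-1}\log Z_n$ is continuous and nondecreasing.

We have $\rho(1/k)<0$, because two walks of length four share a flow. We have $\rho(1)>0$, because adding back-and-forth steps to subsets of the edges of an ascending path of length $n$ gives $2^n$ flows of length at most $3n$. Put

$$p_*=\max\{p:\rho(p)\le0\},\qquad\lambda_*=kp_*.$$

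Then $1<\lambda_*<k$, $\rho(p_*)=0$, and $Z_n(p_*)\ge1$ for all $n$.

**Proposition 4.** *At $p=p_*$, we have $Z_n\le C$ and $cs^{-1/2}\le\mathbb P(|\mathcal C_o|\ge s)\le Cs^{-1/2}$. For $p<p_*$, the mean size $\chi=\mathbb E|\mathcal C_o|$ is at most $C/(p_*-p)$.*

### C. Critical behavior of the cover

We now prove Proposition 4. The *width* $\operatorname{wd}(x)$ is the difference between the greatest and least heights visited by a flow. We will show that wide flows are unlikely and that narrow flows cannot be long. Together these facts make every long flow unlikely, which lets us join two connections with little interference. Until Step 5, $p=p_*$ unless stated otherwise.

**Step 1: wide flows.** Suppose that the flow $x$ uses the link $e=(j\to i)$, and let $\bar e$ be the reverse link. Let $y$ be a closed flow from $i$, possibly empty, and put $y^+=y+1_{\bar e}+1_e$. We claim that

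$$g(x+y^+)\ge p^2g(x)g(y). \tag{10}$$

Divide the relevant edges of $\widetilde G$ into three classes, according as the $e$-coordinate of the tail is $0$, lies in $[1,y^+_e]$, or exceeds $y^+_e$. Among vertices $u$ over node $i$ with $e$-coordinate $1$, define two sets.

- $U$ contains those reached from the origin by open edges of the first class.
- $V$ contains those for which an open path leads from $u+y^+$ to $x+y^+$. It depends only on the third class.

Cutting a path at its first $e$-edge, and using invariance under translation by $y^+$, gives $\mathbb P(U\cap V\ne\emptyset)=g(x)$. On this event choose $u\in U\cap V$. With conditional probability $p^2g(y)$, there is an open path from $u$ with flow $y$, followed by open steps $\bar e$ and $e$. This path uses only the second class, which proves Eq. (10).

Now let $x$ be any flow from $o$ of positive width. Reversing all paths shows that the reversed flow $\bar x$ has $g(\bar x)=g(x)$. So the closed flow $y=x+\bar x$ has $g(y)\ge g(x)^2$. It visits a node $i$ with $|h(i)-h(o)|\ge\operatorname{wd}(x)/2$. Choose a symmetry $\phi$ with $\phi o=i$.

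By Eq. (10), we can insert $\phi y$ at $\phi o$, then $\phi^2y$ at $\phi^2o$, and so on. With $n$ copies we obtain a flow $y_n$ of length $O(n)$, with $g(y_n)\ge(pg(x))^{2n}$. It uses at least $n\operatorname{wd}(x)/(2H)$ edges of the network, where $H$ is the largest height difference across an edge.

Apply Eq. (10) with empty flows to add a back-and-forth step on any subset of those edges. The resulting flows are distinct, so

$$(pg(x))^{2n}(1+p^2)^{n\operatorname{wd}(x)/(2H)}\le\sum_{l\le3|y_n|}Z_l=e^{o(n)}.$$

Letting $n\to\infty$ gives, for some $\kappa>0$,

$$g(x)\le Ce^{-\kappa\operatorname{wd}(x)}. \tag{11}$$

**Step 2: joining connections.** Every node has neighbors at relative heights $H$ and $-H$. For $K\ge2$, fix from each node one walk of $K$ such ascending steps and one of $K$ such descending steps. We call these *spacers*.

**Lemma 5.** *Let $p_*/2\le p\le p_*$. Let $z$ consist of two or three consecutive flows $x_i$, separated by spacers. Suppose that, for each spacer and each path $\gamma$ realizing these flows and spacers in order,*

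$$\sum_{s,t}g(\gamma[s,t])\le\tfrac14. \tag{12}$$

*Here $s$ is no later than the start of the spacer, $t$ is no earlier than its end, and $\gamma[s,t]$ is the flow of the segment between them. Then, with probability at least $c_K\prod_i g(x_i)$, the vertex $z$ is reached and every open path to it runs through all the spacers. The constant $c_K>0$ depends only on $K$ and the graph.*

*Proof.* Require that each $x_i$ be realized by an open path, that the spacers be open, and that all other edges at interior vertices of spacers be closed. These conditions involve disjoint sets of edges. Their probability is at least $2c_K\prod_i g(x_i)$.

Condition further on the first open path realizing each $x_i$, in some fixed order. Let $\gamma$ be the resulting path to $z$. Apart from opening $\gamma$, we have conditioned on a decreasing event.

An open path to $z$ that does not run through a spacer avoids its interior. It therefore contains a segment from some $\gamma_s$ to some $\gamma_t$, with $s,t$ as in Eq. (12), that shares no edge with $\gamma$. By the Harris inequality, such a segment exists with conditional probability at most $g(\gamma[s,t])$. The total over at most two spacers is at most $1/2$. ∎

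**Step 3: narrow flows.** An *up-bridge* is a nonempty flow in which the head of every used link is strictly higher than the starting node and no higher than the final node. Its *rise* is the height difference between its ends. Down-bridges and their rises are defined using $-h$. Let $b_L^+$ and $b_L^-$ be the sums of $g$ over up-bridges and down-bridges of rise $L$ from $o$.

Consecutive up-bridges use disjoint sets of links, so different sequences of up-bridges of rise $L$ give different flows. If $b_L^+>1$, a finite family of them would make $Z_n$ grow exponentially. The same holds for down-bridges, so $b_L^\pm\le1$.

A *weak* bridge may be empty and may revisit its starting height. Prepending one step makes it a bridge. The corresponding sums therefore satisfy $\tilde b_L^\pm\le b_{L+H}^\pm/p\le1/p$.

We cut a walk into weak bridges in the manner of Hammersley and Welsh [10]. The central piece ends at the last global minimum and starts at the first highest point up to that time. Going forward, cut at the last maximum of the remainder, then at its last minimum, and so on. Going backward, cut alternately at first minima and first maxima.

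On each side of the central piece, the directions alternate and the rises are positive and strictly decreasing outward. Different pieces use different generations of edges, so their connection events are independent. Writing $\Lambda_R=\sum_{\operatorname{wd}(x)\le R}g(x)$, we obtain for $0<\delta\le1$

$$\Lambda_R\le\frac{R+1}{p\,\delta^2}\prod_{L=1}^R\big(1+\delta\tilde b_L^++\delta^{-1}\tilde b_L^-\big)^2. \tag{13}$$

The factors of $\delta$ are allowed because the numbers of up and down pieces on each side differ by at most one. Taking $\delta=1$ gives $\Lambda_R\le C^R$ for $R\ge1$.

The sums $Z_n$ restricted to width at most $R$ are submultiplicative and add up to $\Lambda_R$. One of them, with $1\le n\le3\Lambda_R$, is thus at most $1/3$. It follows that

$$\sum_{|x|\ge n,\ \operatorname{wd}(x)\le R}g(x)\le3\Lambda_Re^{-n/(3\Lambda_R)}. \tag{14}$$

**Step 4: $\Lambda_R=e^{o(R)}$.** It suffices to show that $\sum_{L\le R}b_L^\pm=o(R)$ for one of the two signs. After replacing $h$ by $-h$ if necessary, Eq. (13) then gives $\log\Lambda_R\le2\delta R/p+o(R)$ for every $\delta$.

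Call an up-bridge *irreducible* if it is not a concatenation of two up-bridges. A walk with the flow of a concatenation must complete the first bridge before starting the second, since it cannot descend again to the links of the first. Each up-bridge therefore factors uniquely into irreducible ones, and $g$ is multiplicative over the factors.

The irreducible up-bridges have total weight at most one, again because $\rho(p_*)=0$. If the weight is less than one, or the mean rise is infinite, the elementary renewal theorem gives $\sum_{L\le R}b_L^+=o(R)$. The same holds for down-bridges.

Suppose, for a contradiction, that in both directions $g$ is a probability distribution on irreducible bridges, with mean rise at most $\mu<\infty$. Choose $\beta>0$ so that $\Lambda_{\lfloor\beta t\rfloor}\le e^{t/2}$ for large $t$. By Eq. (14), an irreducible bridge then satisfies

$$\mathbb P(\text{length}\ge e^t)\le\mathbb P(\text{rise}>\beta t)+3e^{t/2}\exp(-e^{t/2}/3).$$

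So the logarithm of its length has finite mean.

Let $n$ be large, and take integers $n_2\in[n,2n]$ and $n_1,n_3\in[4\mu n,8\mu n]$. Build a random flow $z$ from independent irreducible bridges, in this order:

1. an up-bridge $x_1$ with $n_1$ factors, followed by an ascending spacer;
2. a down-bridge $x_2$ with $n_2$ factors, followed by a descending spacer;
3. an up-bridge $x_3$ with $n_3$ factors.

The triple $(x_1,x_2,x_3)$ has probability $g(x_1)g(x_2)g(x_3)$. Call the irreducible factors and the single steps of the spacers *pieces*. Call a triple *good* if $z$ is an up-bridge of rise at most $20\mu^2n$, and the $j$th piece on either side of either spacer has length at most $Be^{\kappa j/6}$ for all $j$.

Because the logarithmic moment is finite, we can choose $B$, independently of $K$ and $n$, so that the second condition has probability at least $3/4$. For fixed $K$, the law of large numbers shows that the first has probability tending to one. So good triples have probability at least $1/2$ for large $n$.

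Consider a segment from the $j$th piece before a spacer to the $j'$th piece after it. It contains $j+j'+K-2$ whole pieces, in at most three runs of the same direction. Its width is therefore at least one third of that number. For a good triple, Eq. (11) bounds the sum in Eq. (12) by

$$CB^2\sum_{j,j'\ge1}e^{\kappa(j+j')/6}\,e^{-\kappa(j+j'+K-2)/3}.$$

Fix $K$ so that this is at most $1/4$.

Call a good triple *successful* if the event of Lemma 5 occurs. Summing over $n_1,n_2,n_3$, the expected number of successful triples is at least a constant times $n^3$.

We now bound the same number from above. Fix $z$, a percolation configuration and one open path to $z$. This path runs through the spacers of every successful triple with total flow $z$. The end of the first spacer is the first point of the path at its height, so it has at most $20\mu^2n$ possible positions. The end of the second spacer is the last lowest point after that. These two points determine the triple. The expected number of successful triples is thus at most

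$$20\mu^2n\sum_{L\le20\mu^2n}b_L^+\le(20\mu^2n)^2.$$

This is a contradiction for large $n$. Hence $\Lambda_R=e^{o(R)}$.

**Step 5: the exponents.** Take $R=\lceil(3/\kappa)\log n\rceil$, so that $\Lambda_R=n^{o(1)}$. Equations (11) and (14) give

$$\sup_{|x|=n}g(x)\le Cn^{-3}.$$

By monotonicity this holds for all $p\le p_*$. The sum in Eq. (12) is therefore at most $C\sum_{n\ge K}n^{-2}$. For a fixed large $K$, Lemma 5 now applies to every pair of flows separated by an ascending spacer.

For given $z$ and $|x_1|$, the events of Lemma 5 are disjoint. So $Z_{n+K+n'}\ge cZ_nZ_{n'}$, and by iteration $Z_{j(n+K)}\ge(cZ_n)^j$. Since $\rho(p_*)=0$, we conclude that $Z_n\le1/c$.

On the event of Lemma 5, the first edge of the spacer is pivotal. For $p_*/2\le p\le p_*$, Russo's formula gives

$$\frac{dZ_n}{dp}\ge c\sum_{l+l'=n-K}Z_lZ_{l'}.$$

For $\xi<1$, the series $f=\sum_n\xi^nZ_n$ converges and satisfies $df/dp\ge c\xi^Kf^2$. Integrating from $p$ to $p_*$ and letting $\xi\to1$ gives $\chi\le C/(p_*-p)$. Monotonicity extends this to $p<p_*/2$.

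For the upper bound on the tail we use the relative entropy argument of Refs. [11, 12]. Reveal $\mathcal C_o$ edge by edge until it is exhausted or has $s$ vertices. Under $p$, the expected number of revealed edges is at most $k\chi(p)$. The relative entropy of this exploration under $p$ with respect to $p_*$ is therefore at most $C(p_*-p)^2\chi(p)$.

Relative entropy bounds the squared difference between the square roots of the two probabilities of any event. With Markov's inequality, this gives

$$\mathbb P_{p_*}(|\mathcal C_o|\ge s)\le\frac{2\chi(p)}s+C(p_*-p)^2\chi(p).$$

Taking $p=p_*(1-\tfrac12s^{-1/2})$ gives the bound $Cs^{-1/2}$.

For the lower bound, put $\chi_n=\mathbb EY_n$. If two vertices are reached, there are three edge-disjoint open paths: one from the origin to a branching point, and one from there to each vertex. The BK inequality gives the tree-graph bound [13]

$$\mathbb EY_n^2\le\chi_n^3. \tag{15}$$

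At $p_*$, we have $n+1\le\chi_n\le C(n+1)$. The upper tail bound gives $\mathbb E[Y_n;Y_n<s]\le C'\sqrt s$ for a constant $C'$. With $n=\lceil2C'\sqrt s\rceil$, the Cauchy–Schwarz inequality yields $\mathbb P(Y_n\ge s)\ge(n/2)^2/\chi_n^3\ge cs^{-1/2}$. This proves Proposition 4. ∎

Theorem 2(a) follows from Proposition 4 and Lemma 1, because the error in Eq. (2) is at most $Cms^3/D$.

### D. Steady-state response

We prove Theorem 2(b). Reversing paths shows that backward and forward clusters have the same law. Proposition 4 therefore gives, for $p\le p_*$,

$$M_i(\zeta)\le\min\{\zeta\chi,\ C\sqrt\zeta\}. \tag{16}$$

With Eq. (4), this proves the upper bound in Eq. (8).

For the lower bound, put $\zeta=m\eta$ and fix a small constant $\delta>0$. The stimulus alone gives $F_i\ge\eta/(1+2\zeta)$, which suffices if $\zeta>\delta^2$. Otherwise set

$$n+1=\lfloor\delta\zeta^{-1/2}\rfloor,\qquad s=\lceil1/\zeta\rceil.$$

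Explore $\mathcal C_i^-$ breadth first to depth $n$, stopping after $s$ vertices have been visited. At each visited vertex, read the incoming edges and an independent mark of probability $\eta$. Call an outcome of the exploration *successful* if it finds a mark.

We have $\eta s\le2$ and $\min(y,s)\ge y-y^2/(4s)$. By Eq. (15),

$$\mathbb P(\text{success})\ge c\eta\Big(\chi_n-\frac{\chi_n^3}{4s}\Big)\ge\frac c2\,\eta\chi_n, \tag{17}$$

where the last step uses $\chi_n\le C(n+1)$ and the smallness of $\delta$.

Fix $t>nD$, and map the vertex $(j,x)$ to the point $(j,t+\langle x,\ell\rangle)$. For a given outcome, let $X$ be the image of the visited set. The map is injective on that set except with probability at most $s^2/D$ over the delays. When it is injective, the actual input coins of $X$ match the outcome with exactly the probability of that outcome. For fixed delays, these matching events are disjoint, since two outcomes first differ at a vertex visited by both.

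Suppose that a successful outcome is matched. Then an open path of at most $n+1$ points leads from a stimulus to $(i,t)$. Node $i$ fires at $t$ unless some node of this path fired during the $2m$ steps before its point on the path.

Cover those steps by two intervals of length $m$, and apply Lemma 2 to each, translating the backward cluster to the path vertex in question. The window of a vertex $u$ of that cluster contains the image of a visited vertex $u'$ only if the time difference between their images takes one of $m$ specified nonzero values. This is impossible when $u=u'$, and otherwise has probability at most $m/D$.

By Jensen's inequality, the average of the bound (3) over the delays is at most $M_i(\zeta+sm/D)$. Hence

$$\mathbb P(i\text{ fires at }t)\ge\mathbb P(\text{success})\Big[1-\frac{s^2}D-2(n+1)M_i\Big(\zeta+\frac{sm}D\Big)\Big].$$

Our assumption on $D$ gives $s^2/D\le1/4$ and $sm/D\le\zeta$. By Eq. (16), the bracket is at least $1/2$ when $\delta$ is small. Finally, Eq. (9) gives

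$$\chi_n\ge\sum_{l=0}^n(p/p_*)^l\ge\frac c{\lambda_*-\lambda+\sqrt\zeta}.$$

Together with Eq. (17), this proves the lower bound. ∎

### E. Self-sustained activity

We prove Theorem 2(c). Let $p>p_*$. The decomposition of Step 3 cuts a walk of length $n$ into $O(\sqrt n)$ weak bridges. If all $b_L^\pm\le1$, it would give $Z_n\le(Cn)^{C\sqrt n}$, contradicting $\rho(p)>0$. After replacing $h$ by $-h$ if necessary, there are thus $L$ and $n_0$ such that the up-bridges of rise $L$ and length at most $n_0$ have total weight greater than one.

Concatenating open connections of this kind gives a supercritical Galton–Watson process. Indeed, different individuals of one generation have flows that differ on links their descendants never use, so the descendants depend on disjoint edges. There is therefore $\theta>0$ with the following property. For every $N$, some generation $\nu$ has at least $N$ individuals with probability at least $\theta$.

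Choose an integer $J$, and then $N$, so that

$$\varepsilon=(1-\theta)^J+(1-p^{8J})^N$$

is as small as required below. Normalize $h(o)=0$ and put $Q=\nu L+2H$. We assign lags as follows.

- Links whose heads have height in $[1,\nu L]$ modulo $Q$ receive lags for which distinct flows on these links, of length at most $\nu n_0$ and with a common start, take distinct times. To arrange this, color the links with finitely many colors so that links within distance $2\nu n_0$ differ. Give color $r$ the lag $(\nu n_0+1)^r$.
- All other links receive a lag $T$ that exceeds all the times just mentioned.

Finally, multiply every lag by $2m+1$ and measure time in this unit. Refractoriness then never blocks an input, so every open path carries a signal.

Consider a spike at time $t$ and height $rQ$. With probability at least $\theta$, it produces $N$ spikes at height $rQ+\nu L$, at distinct times in $(t,t+T)$.

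From each of these, try a fixed walk of $8J$ steps that ascends twice by $H$ and then goes back and forth along its last edge. The $N$ attempts use different coins, because their times differ modulo $T$. A completed attempt starting at time $t'$ gives spikes at height $(r+1)Q$ at the times $t'+2jT$, for $1\le j\le4J$.

Let $I_b=[2JTb,\,2JT(b+1))$. Call $(r,b)$ *occupied* if the construction has produced $J$ spikes at height $rQ$ during $I_b$, at least $2T$ apart. Run the branching stage independently from all $J$ of them, and run the walks from one that succeeds. Except with probability at most $\varepsilon$, this makes both $(r+1,b+2)$ and $(r+1,b+3)$ occupied.

The trial uses only links with heads at heights in $(rQ,(r+1)Q]$, and times in $I_b\cup\dots\cup I_{b+5}$. Given the earlier layers, trials whose values of $b$ differ by at least six are therefore independent.

A field with fixed range of dependence and marginals close enough to one dominates a product field of any prescribed density below one [14]. Applying this layer by layer, the occupied sites dominate a supercritical oriented site percolation cluster on the square lattice. The initial spike makes $(1,2)$ occupied with positive probability, so $\mathbb P(S_o=\infty)>0$. ∎

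### F. Relation to previous results

Equation (8) is Eq. (1) with $1$ replaced by $\lambda_*$. It recovers the exponents $1$ and $1/2$ of Refs. [1, 3], and the dependence on $m$, on networks that the derivation of Ref. [3] excludes. Delays do affect the critical point on such networks, as Sec. VI illustrates.

The second-moment method in Theorem 1 is the one Cox and Durrett [15] used for oriented percolation in high dimensions. The last-exit encoding is the classical one for counting Euler tours. The new ingredient is Lemma 3, which is uniform over all networks.

For oriented percolation on Euclidean lattices, mean-field behavior was proved by the lace expansion, which needs high dimension, or spread-out connections above four spatial dimensions [16]. Proposition 4 needs no small parameter. When the network is $\mathbb Z$, a component of $\widetilde G$ is a Cayley graph of the lamplighter group $\mathbb Z\wr\mathbb Z$. Swart [17] suggested that contact processes on amenable groups of this kind might behave as they do on trees.

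Several tools in Sec. IV C are adapted from other problems. Step 1 follows the idea in Ref. [18] of combining exponential growth with supermultiplicativity. Height functions, irreducible bridges, and the strategy of contradicting a finite mean for them come from the theory of self-avoiding walks [19–21]. The differential inequality in Step 5 is of the type introduced in Ref. [13].

## V. Dynamic range

Consider a homogeneous network with $m_i=m$ and $\lambda\le\lambda_*$. By Eq. (8), the response vanishes as $\eta\to0$. Following Ref. [3], fix a threshold $F^*$ and define

$$\eta^*=\inf\{\eta:F_i\ge F^*\},\qquad\Delta=-10\log_{10}\eta^*.$$

**Corollary 6.** *If $mF^*\le c$ and the delays have spread $D\ge Cm/(mF^*)^4$, then*

$$\Delta=-10\log_{10}\big[F^*(\lambda_*-\lambda+mF^*)\big]+O(1), \tag{18}$$

*with an error that depends only on the graph. The right side is an upper bound on $\Delta$ for all delays.*

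*Proof.* Let $f(\eta)=\eta/(\lambda_*-\lambda+\sqrt{m\eta})$ and $\eta_0=F^*(\lambda_*-\lambda+mF^*)$. Then $F^*/2\le f(\eta_0)\le F^*$, and $f(r\eta)\ge\sqrt r\,f(\eta)$ for $r\ge1$.

By Eq. (8), $F_i<F^*$ for all $\eta$ below a small multiple of $\eta_0$, and $F_i\ge F^*$ at a large multiple of $\eta_0$. The hypotheses ensure that Eq. (8) applies at that multiple. ∎

Thus, at any given $\lambda\le\lambda_*$, widely spread random delays are optimal among all delay assignments, to within a bounded number of decibels. At $\lambda_*$ the range is $-20\log_{10}F^*-10\log_{10}m+O(1)$, in agreement with the maximum predicted in Ref. [3].

## VI. Examples

*Stars.* Take a star with reciprocal links, no delays and $m\ge2$. A spike at the hub excites some leaves, and their replies find the hub refractory. The avalanche ends there, however large $\lambda$ is and however weak the links are. With widely spread delays, Theorem 1 shows that the threshold exceeds one by an amount of order exactly $a^4$.

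*The chain.* On $\mathbb Z$ with no delays and $m\ge2$, an avalanche consists of two fronts moving apart. Its size has an exponential tail for every $p<1$, so there is no transition. Theorem 2 shows that delays create one at some $p_*<1$, with Stevens exponent $1/2$ in the range of Eq. (8).

*Large degree.* The proof of Eq. (7) applies unchanged to a homogeneous network, with $v\equiv1$. It gives $1<\lambda_*\le1+O(k^{-4})$ as $k\to\infty$, with an absolute constant.

## VII. Discussion

In the spectral theory of Ref. [3], the topology has to make the inputs to a node nearly independent. We have shown that widely spread delays can do this instead. They cannot separate signals that cross the same links in a different order. These remaining collisions account for the $a^4$ correction in Theorem 1 and for the strict inequality $\lambda_*>1$ in Theorem 2.

The results have three main limitations.

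First, the lower bounds for random delays require a spread much larger than the refractory period, and we have not optimized the constants or powers. At fixed $D$, the mean-field laws are proved for $m\eta\gtrsim(m/D)^{1/2}$ and $s\lesssim(D/m)^{2/7}$. We expect the dimension of the lattice to matter again for sufficiently weak stimuli and large avalanches.

Second, Theorem 2(c) uses specially chosen delays. For random delays we have not proved survival for infinite time at a fixed value of $D$.

Third, we have not determined the response above $\lambda_*$. Corollary 6 therefore does not show that the dynamic range has its global maximum there.

## References

[1] O. Kinouchi and M. Copelli, Nat. Phys. **2**, 348 (2006).

[2] D. B. Larremore, W. L. Shew, and J. G. Restrepo, Phys. Rev. Lett. **106**, 058101 (2011).

[3] D. B. Larremore, W. L. Shew, E. Ott, and J. G. Restrepo, Chaos **21**, 025117 (2011); arXiv:1102.2934.

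[4] R. Zhang and S. Pei, Chaos **28**, 013103 (2018); arXiv:1710.01016.

[5] V. R. V. Assis and M. Copelli, Phys. Rev. E **77**, 011923 (2008).

[6] S. R. Dahmen, H. Hinrichsen, and W. Kinzel, Phys. Rev. E **77**, 031106 (2008); arXiv:cond-mat/0703582.

[7] L. Lücken, J. P. Pade, K. Knauer, and S. Yanchuk, EPL **103**, 10006 (2013); arXiv:1206.1170.

[8] I. Benjamini and O. Schramm, Electron. Commun. Probab. **1**, 71 (1996).

[9] G. Grimmett, *Percolation*, 2nd ed. (Springer, 1999).

[10] J. M. Hammersley and D. J. A. Welsh, Quart. J. Math. **13**, 108 (1962).

[11] V. Dewan and S. Muirhead, Probab. Theory Relat. Fields **185**, 41 (2023).

[12] T. Hutchcroft, "On the derivation of mean-field percolation critical exponents from the triangle condition," arXiv:2106.06400.

[13] M. Aizenman and C. M. Newman, J. Stat. Phys. **36**, 107 (1984).

[14] T. M. Liggett, R. H. Schonmann, and A. M. Stacey, Ann. Probab. **25**, 71 (1997).

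[15] J. T. Cox and R. Durrett, Math. Proc. Cambridge Philos. Soc. **93**, 151 (1983).

[16] B. G. Nguyen and W.-S. Yang, Ann. Probab. **21**, 1809 (1993).

[17] J. M. Swart, "The contact process seen from a typical infected site," arXiv:math/0507578.

[18] T. Hutchcroft, "Critical percolation on any quasi-transitive graph of exponential growth has no infinite clusters," arXiv:1605.05301.

[19] H. Kesten, J. Math. Phys. **4**, 960 (1963).

[20] H. Duminil-Copin and A. Hammond, Commun. Math. Phys. **324**, 401 (2013).

[21] G. R. Grimmett and Z. Li, Discrete Math. **341**, 3483 (2018).
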